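# Data-Driven LQG Control for Plants of Known Order with Finite-Sample, Asymptotically Optimal Cost Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small a data-based upper bound on the linear quadratic Gaussian (LQG) cost can be, for linear plants of known order with Gaussian process and measurement noise. From one input–output trajectory with a recorded exogenous excitation, our design computes a strictly causal output-feedback controller and a certificate $\bar J\le\infty$, using polynomially many matrix operations. For every plant and every data length $T$, with probability at least $1-\delta$, a finite $\bar J$ implies mean-square stability and a cost of at most $\bar J$. No prior on the system matrices or noise covariances is needed. Suppose in addition that the plant is minimal, the noise covariance is positive definite, and the data come from a stable linear loop with white Gaussian excitation. Then $\sqrt T(\bar J-J^\star)$ converges in law to $\mathcal N(z_\delta\sigma,\sigma^2)$. Here $J^\star$ is the optimal LQG cost, $\sigma^2$ is its Cramér–Rao variance, and $z_\delta$ is the normal $(1-\delta)$-quantile. No valid design has an asymptotically smaller margin above $J^\star$. Under the same conditions, the data also certify that the controller is within $\tilde O(1/T)$ of optimal.

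**Index Terms.** Data-driven control, output feedback, LQG control, instrumental variables, finite-sample guarantees.

## I. Introduction

A certified data-driven design returns a controller together with a number that bounds its cost with prescribed probability. Modares, Charalambous and Modares [1, Theorem 2] give such a design for noisy input–output data. They lift the plant using delayed measurements, bound the realized noise with instrumental variables (IV), and solve a semidefinite program. Their theorem requires known noise covariances and a prior on the system matrices. It also treats the correlation between the lifted state and noise by Young's inequality, so its certificate need not approach the LQG optimum. Section V gives a plant for which that certificate, on its confidence event, exceeds four times the optimum at every data length.

Other guarantees also rely on side information. The work [2] allows unknown covariances, but assumes noisy measurements of the whole state and a bounded prior set. The synthesis in [3] starts from a given noise bound. Robust LQG designs have suboptimality $\tilde O(T^{-1/2})$ for stable [4] and unstable [5] plants. Certainty equivalence has excess cost quadratic in the model error [6], and [7] proves local minimax lower bounds on the excess cost. The rates in [4]–[7] involve constants of the unknown plant. Exact IV confidence regions for state-space parameters are constructed in [8].

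In stochastic optimization, taking the worst case over a confidence region is known to be conservative by a dimension-dependent factor [9], [10]. Optimal cost predictors are known in the large-deviation regime [11]. The closest statistical precedent is [12], which uses Berry–Esseen bounds to obtain intervals for means and regression coefficients that are valid in finite samples and asymptotically exact, given known moment bounds.

This paper strengthens [1, Theorem 2] in three ways.

1. **Validity without a prior.** The certificate holds for every $T$, every plant with $n$ states, every Gaussian noise covariance, and every causal data-collection policy (Theorem 1(i)).
2. **The optimal certificate.** Under Assumption 2 below, the certificate converges to $J^\star$ with median margin $(z_\delta\sigma+o(1))/\sqrt T$ (Theorem 1(ii)). The rate, the constant and the limiting distribution above $J^\star$ are optimal (Theorem 2). This holds both for unknown covariances and for known ones as in [1].
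3. **Certified near-optimality.** A second computable number bounds the controller's excess cost. Under Assumption 2 it is $\tilde O(1/T)$ (Theorem 3).

To our knowledge, no earlier output-feedback design has both of the first two properties. The finite memory of the lifted noise is the starting point, as in [1]. We combine it with overlapping parametrizations [13], IV estimation [14] and optimally weighted moments [15]. Spending a small part of $\delta$ on a preliminary confidence set is the idea of Berger and Boos [16]. Here the preliminary set contributes only to lower-order terms, because we add to the cost a statistic that cancels its gradient.

*Notation and definitions.* We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $f_{[i,j]}$ for stacked samples. The standard normal distribution function is $\Phi$, with $\Phi^{-1}(u)=\infty$ for $u\ge1$. Fix $\delta\in(0,1/2)$ and let $z_\delta=\Phi^{-1}(1-\delta)$.

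We write $X_T=\tilde O(a_T)$ if $|X_T|\le ca_T\log^cT$ with probability at least $1-c/T$. The constant $c$ may depend on the plant, the experiment, the cost weights and $\delta$.

For a matrix-valued polynomial $f(\theta_0+h)=\sum_a f_ah^a$, define
$$[f]_j(\theta_0,r)=\sum_{\deg h^a\ge j}|f_a|\,r^{\deg h^a}.$$
On the ball of radius $r$ about $\theta_0$, we have $|f|\le[f]_0$ and $|f-f(\theta_0)|\le[f]_1$.

## II. Problem Statement

Consider the plant
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+Du_k+v_k,\tag{1}$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $y_k\in\mathbb R^p$. The order $n\ge1$ is known and $A,B,C,D$ are unknown. The vectors $d_k=(w_k,v_k)$ are i.i.d. $\mathcal N(0,\Sigma)$, where $\Sigma\succeq0$ has diagonal blocks $W,V$. We treat two classes of plants together.

- **(U)** $\Sigma$ is unknown. Put $\Sigma_0=0$, let $\mathbb L$ be the space of symmetric matrices of size $n+p$, and put $n_s=np+p(p+1)/2$.
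- **(K)** $\Sigma=\operatorname{diag}(W,V)$ is known, as in [1]. Put $\Sigma_0=\operatorname{diag}(0,V)$, $\mathbb L=\{\operatorname{diag}(W',0):W'=W'^\top\}$, and $n_s=\binom{n+1}2-\binom{n-\min(n,p)+1}2$.

In both classes, $\Sigma\in\Sigma_0+\mathbb L$ in every state basis.

A controller $K$ has the form $\chi_{k+1}=A_K\chi_k+B_Ky_k$, $u_k=C_K\chi_k$, and may have any order. This includes the controllers of [1]. For $Q,R\succ0$, its cost $J(K)$ is the long-run average of $\mathbb E[y_k^\top Qy_k+u_k^\top Ru_k]$. Let
$$A_{\rm cl}=\begin{bmatrix}A&BC_K\\B_KC&A_K+B_KDC_K\end{bmatrix},\qquad E_K=\operatorname{diag}(I,B_K),$$
and $Q_{\rm cl}=[C\ \ DC_K]^\top Q[C\ \ DC_K]+\operatorname{diag}(0,C_K^\top RC_K)$. If $A_{\rm cl}$ is Schur, the loop is mean-square stable and
$$J(K)=\operatorname{tr}(P_KE_K\Sigma E_K^\top)+\operatorname{tr}(QV),\qquad P_K=A_{\rm cl}^\top P_KA_{\rm cl}+Q_{\rm cl}.\tag{2}$$
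Otherwise we set $J(K)=\infty$. We also use (2) for indefinite $\Sigma$. Let $J^\star=\inf_KJ(K)$.

The data are $(u_k,y_k,\eta_k)_{k=0}^{T-1}$, where $\eta_k\in\mathbb R^m$ is the excitation.

**Problem 1.** Map the data to a controller $\hat K$ and a number $\bar J\le\infty$ that are *valid*, meaning that $\mathbb P(J(\hat K)>\bar J)\le\delta$ for every plant in the class. Subject to this, make $\bar J$ as small as possible.

Validity uses only the first of the following assumptions.

**Assumption 1.** For every $k\ge0$, the sequence $(d_j)_{j\ge k}$ is independent of $(x_0,\eta,(u_j,d_j)_{j<k})$, where $\eta$ is the entire excitation sequence.

**Assumption 2.** The pair $(A,B)$ is controllable, $(A,C)$ is observable, and $\Sigma\succ0$. In class (K), $A$ is nonsingular and $C$ has full rank. The $\eta_k$ are i.i.d. $\mathcal N(0,I)$ and independent of the noise. The input is generated by
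$$u_k=C_0\chi^0_k+D_0\eta_k,\qquad \chi^0_{k+1}=A_0\chi^0_k+B_0y_k+E_0\eta_k,$$
with $D_0$ invertible, a Schur closed loop, and deterministic initial states. The design need not know this policy or these states.

We recall the LQG solution [17], [18]. For symmetric $\Pi$ and $X$, define
$$\mathcal K(\Pi)=\begin{bmatrix}A\\C\end{bmatrix}\Pi\begin{bmatrix}A\\C\end{bmatrix}^\top-\operatorname{diag}(\Pi,0),$$
$$\mathcal Q(X)=[C\ D]^\top Q[C\ D]+[A\ B]^\top X[A\ B]+\operatorname{diag}(-X,R).$$
Under Assumption 2, the Riccati equations
$$\Sigma+\mathcal K(\Pi)=\begin{bmatrix}H\\I\end{bmatrix}\Lambda\begin{bmatrix}H\\I\end{bmatrix}^\top,\qquad \mathcal Q(X)=[L\ I]^\top\Psi[L\ I]\tag{3}$$
have unique solutions with $\Lambda,\Psi\succ0$ and with $A-HC$ and $A-BL$ Schur. These depend smoothly on the plant. The controller $K^\star=(A-BL-HC+HDL,\,H,\,-L)$ is optimal, and
$$J^\star=\operatorname{tr}\big(\operatorname{diag}(X,Q)(\Sigma+\mathcal K(\Pi))\big).\tag{4}$$

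To define $\sigma$, take a smooth path of plants in the class, indexed by $\tau$, with the true plant at $\tau=0$. Let $e_k(\tau)$ be the output error of the steady-state Kalman predictor of plant $\tau$, run on the stationary data of the true loop. Dots denote derivatives at $0$. The Fisher information per sample along the path is
$$\iota=\mathbb E[\dot e_k^\top\Lambda^{-1}\dot e_k]+\tfrac12\operatorname{tr}\big((\Lambda^{-1}\dot\Lambda)^2\big).\tag{5}$$
We let $\sigma$ be the supremum of $\dot J^\star$ over paths with $\iota\le1$.

## III. Lifted Representation from Noisy Input–Output Data

### A. Lifted Dynamics

Let $c_i$ be the rows of $C$. For nonnegative integers $\nu=(\nu_1,\dots,\nu_p)$ with sum at most $n$, let $\mathcal O_\nu$ have the rows $c_iA^j$, $0\le j<\nu_i$. Define
$$\mathcal Y_k=(y^{(i)}_{k+j})_{i\le p,\,j<\nu_i},\quad y_k^+=(y^{(i)}_{k+\nu_i})_{i\le p},\quad \phi_k=(\mathcal Y_k,u_{[k,k+n]}),\quad \psi_k=\eta_{[k-n,k+n]}.$$

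If $\mathcal O_\nu$ is square and invertible, we use the state basis in which $\mathcal O_\nu=I$. Let $\alpha\in\mathbb R^{p\times n}$ have the rows $c_iA^{\nu_i}$. Each row of $A$ and $C$ is then a fixed unit vector or a row of $\alpha$. Conversely, every $\alpha$ defines in this way a pair $(A,C)$ with $\mathcal O_\nu=I$. Write $\bar B=[B^\top\ D^\top]^\top$.

**Lemma 1.** Let $\sum_i\nu_i=n$.

(a) If $\mathcal O_\nu$ is singular, there is $a\ne0$ such that $a^\top\phi_k$ is a fixed linear function of $d_{[k,k+n]}$.

(b) If $\mathcal O_\nu=I$, there are matrices $F_0,\dots,F_n$, affine in $\alpha$, such that every trajectory of (1) satisfies
$$y_k^+=\Theta\phi_k+\xi_k,\qquad \Theta=[\alpha\ \ F_0\bar B\ \cdots\ F_n\bar B],\qquad \xi_k=\sum_{l=0}^nF_ld_{k+l}.\tag{6}$$
The matrix $F(z)=\sum_lF_lz^l$ contains the columns of $I_p$, and $F(z)\begin{bmatrix}A-zI\\C\end{bmatrix}=0$.

*Proof.* Iterating (1) gives
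$$y^{(i)}_{k+j}=c_iA^jx_k+\sum_{l<j}c_iA^{j-1-l}(Bu_{k+l}+w_{k+l})+(Du_{k+j}+v_{k+j})^{(i)}.$$
For (a), multiply $\mathcal Y_k$ by a left null vector of $\mathcal O_\nu$ and subtract the input terms.

For (b), the state cancels in $y_k^+-\alpha\mathcal Y_k$. The remaining rows $c_iA^{j-1-l}$ are fixed unit vectors, which gives (6). If $\nu_i\ge1$, component $(i,\nu_i-1)$ of $w$ enters only the $i$th entry of $y_k^+$, at $l=0$ and with coefficient one. If $\nu_i=0$, the same holds for $v^{(i)}$. This gives the columns of $I_p$.

Finally, apply (6) to the trajectory $x_k=z^kx$, $u_k=0$, $w_k=(zI-A)x_k$, $v_k=-Cx_k$, whose output is zero. ∎

The autocovariances $\Gamma_j=\mathbb E\xi_{k+j}\xi_k^\top=\sum_lF_l\Sigma F_{l+j}^\top$ vanish for $|j|>n$. On the unit circle, the spectrum is $S=\sum_j\Gamma_jz^{-j}=F\Sigma F^*$. Lemma 1 gives $S\succeq\lambda_{\min}(\Sigma)I$ when $\Sigma\succeq0$. The next lemma describes the classical ambiguity in recovering $\Sigma$ from $S$ (compare [17]).

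**Lemma 2.** Let $\mathcal O_\nu=I$.

(a) The map $\bar B\mapsto F(\cdot)\bar B$ is injective.

(b) The map $\mathcal K$ is injective, and its range is the kernel of $\Sigma\mapsto S$ on symmetric matrices.

(c) Adding $\mathcal K(\Pi)$ to $\Sigma$ leaves $J(K)$ unchanged for every $K$.

(d) On $\mathbb L$, the map $\Sigma\mapsto S$ has rank at most $n_s$. Equality holds in class (U). It holds in class (K) if $A$ is nonsingular and $C$ has full rank.

*Proof.* Choose any $H$ such that $A_o=A-HC$ is Schur, and put $U=\begin{bmatrix}I&-H\\0&I\end{bmatrix}$. For $|z|=1$, both $F(z)$ and $[C(zI-A_o)^{-1}\ \ I]\,U$ have rank $p$. Both annihilate the rank-$n$ matrix in Lemma 1(b), so they differ by an invertible left factor. Observability of $(A_o,C)$ now gives (a).

By Lemma 1(b), $F\mathcal K(\Pi)F^*=0$ on the circle. The upper left block of $U\mathcal K(\Pi)U^\top$ is $A_o\Pi A_o^\top-\Pi$, a bijective function of $\Pi$. Thus $\mathcal K$ is injective, and modulo its range we may assume $U\Sigma U^\top=\begin{bmatrix}0&G\\G^\top&G_0\end{bmatrix}$. If $S=0$, then
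$$G_0+C(zI-A_o)^{-1}G+\big(C(zI-A_o)^{-1}G\big)^*=0.$$
Comparing Fourier coefficients gives $G_0=0$ and $CA_o^jG=0$ for all $j$. Hence $G=0$, which proves (b).

For (c), let $\bar\Pi=\operatorname{diag}(\Pi,0)$. Then $E_K\mathcal K(\Pi)E_K^\top=A_{\rm cl}\bar\Pi A_{\rm cl}^\top-\bar\Pi$. The first term of (2) changes by $-\operatorname{tr}(Q_{\rm cl}\bar\Pi)=-\operatorname{tr}(QC\Pi C^\top)$, and the second changes by the opposite amount.

For (d), class (U) follows by counting dimensions in (b). In class (K), $\mathcal K(\Pi)\in\mathbb L$ means $A\Pi C^\top=0$ and $C\Pi C^\top=0$. This is implied by $\Pi C^\top=0$, and is equivalent to it when $A$ is nonsingular. The symmetric solutions of $\Pi C^\top=0$ form a space of dimension $\binom{n-\operatorname{rank}C+1}2$. ∎

A *chart* consists of a vector $\nu$ with sum $n$ and of $n_s$ elements $\Sigma_i$ of the standard basis of $\mathbb L$. Its parameter is $\theta=(\alpha,\beta)$, where $\beta=(\bar B,b)$ and $\Sigma(\theta)=\Sigma_0+\sum_{i=1}^{n_s}b_i\Sigma_i$. Stack the $F_l\bar B$ and $\Gamma_j$, $0\le l,j\le n$, into
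$$\pi(\theta)=\pi_0(\alpha)+Z(\alpha)\beta,$$
where $\pi_0$ and $Z$ are polynomials of degree at most two.

The chart is *admissible* if $\mathcal O_\nu$ is invertible and $Z(\alpha)$ is injective at the true $\alpha$. In that case, by Lemma 2(d), the chosen $\Sigma_i$ span $\mathbb L$ modulo the range of $\mathcal K$. There is then a unique $\theta^\circ$ with the true system matrices and the true $\Gamma_j$. The matrix $\Sigma(\theta^\circ)$ may be indefinite, but by Lemma 2(c), $J(K,\theta^\circ)$ is the true cost of every $K$.

### B. A Confidence Ball without Prior Knowledge

We use two standard estimates for Gaussian quadratic forms.

**Lemma 3.** Let $\zeta=\sum_i[\lambda_i(g_i^2-1)+b_ig_i]$, with $g_i$ i.i.d. standard normal. Put $s^2=\operatorname{Var}\zeta$ and $\lambda=\max_i|\lambda_i|$. Then:

(a) $\mathbb P(\zeta>s\sqrt{2x}+2\lambda x)\le e^{-x}$ for $x>0$.

(b) If $s>0$, then $\sup_a|\mathbb P(\zeta\le as)-\Phi(a)|\le3\lambda/s$.

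*Proof.* For $u>0$ with $2\lambda u<1$,
$$\log\mathbb Ee^{u\zeta}=\sum_i\Big[-u\lambda_i-\tfrac12\log(1-2u\lambda_i)+\frac{u^2b_i^2}{2(1-2u\lambda_i)}\Big]\le\frac{u^2s^2}{2(1-2\lambda u)}.$$
The Chernoff bound gives (a); see [19, Section 2.4].

Gaussian integration by parts gives $\mathbb E\zeta f(\zeta)=\mathbb Ef'(\zeta)\upsilon$, where $\upsilon=\sum_i(\lambda_ig_i+b_i)(2\lambda_ig_i+b_i)$. Here $\mathbb E\upsilon=s^2$ and $\operatorname{Var}\upsilon=\sum_i(8\lambda_i^4+9\lambda_i^2b_i^2)\le9\lambda^2s^2$. Stein's equation $f'(u)-uf(u)=\mathbf 1_{u\le a}-\Phi(a)$ has a bounded solution with $|f'|\le1$ [20, Chapter 3]. The distance in (b) is therefore at most $\mathbb E|1-\upsilon/s^2|\le3\lambda/s$. ∎

Let $T_0=\lceil T^{2/3}\rceil$. The *pilot block* is $\mathcal B_0=\{n,\dots,T_0-2n-1\}$ and the *main block* is $\mathcal B_1=\{T_0,\dots,T-2n-1\}$. Let $\mathcal F$ be generated by $\eta$ and the data before time $T_0$. Under Assumption 1, $(d_j)_{j\ge T_0}$ is independent of $\mathcal F$.

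Let $N$ be the size of $\mathcal B_1$, and let $\operatorname{av}$ denote the average over $k\in\mathcal B_1$. Put $|f|_+^2=N^{-1}\sum_{k=T_0}^{T-n-1}|f_k|^2$. Compute
$$\hat M=\operatorname{av}(\phi_k\psi_k^\top),\quad \hat\Theta=\operatorname{av}(y_k^+\psi_k^\top)\hat M^\dagger,\quad \hat\xi_k=y_k^+-\hat\Theta\phi_k,\quad \hat\Gamma_j=\operatorname{av}(\hat\xi_{k+j}\hat\xi_k^\top)\tag{7}$$
for $0\le j\le n$. Read $\hat\alpha$ and $\hat\pi$ from $\hat\Theta$ and the $\hat\Gamma_j$, and set
$$\hat\beta=Z(\hat\alpha)^\dagger(\hat\pi-\pi_0(\hat\alpha)),\qquad\hat\theta=(\hat\alpha,\hat\beta).\tag{8}$$
With $x=\log(4p(n+1)(p+m)T/\delta)$ and $\varepsilon=4p(n+1)\sqrt{x/N}$, define
$$\mu_1=\sigma_{\min}(\hat M),\qquad r_1=\frac{2\varepsilon|\psi|_+|\hat\xi|_+}{\mu_1},\qquad r_2=8\varepsilon|\hat\xi|_+^2+3r_1|\phi|_+|\hat\xi|_+,$$
$$\mu_2=\sigma_{\min}(Z(\hat\alpha))-[Z]_1(\hat\alpha,r_1),\qquad r=r_1+\frac{r_1+\sqrt{n+1}\,r_2+[\hat\pi-\pi(\cdot,\hat\beta)]_0(\hat\alpha,r_1)}{\mu_2}.$$
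The data must pass the tests
$$\varepsilon\le\tfrac12,\qquad\mu_1>2\varepsilon|\psi|_+|\phi|_+,\qquad\mu_2>0.\tag{9}$$

**Lemma 4.** Let Assumption 1 hold and let the chart be $\mathcal F$-measurable. There is an event $\mathcal E$ of probability at least $1-\delta/T$ on which (9) implies that the chart is admissible, $|\hat\theta-\theta^\circ|\le r$, and $|\hat\Gamma_j-\Gamma_j|\le r_2$ for $0\le j\le n$.

*Proof.* Condition on $\mathcal F$ and assume $\varepsilon\le1/2$, so that $x\le N$. If $\mathcal O_\nu$ is invertible, let $\xi$ be as in (6). Otherwise let $\xi_k=a^\top\phi_k$ as in Lemma 1(a).

In both cases $\xi$ is a Gaussian moving average with $n+1$ terms. Put $\gamma=\mathbb E|\xi_k|^2$. By Cauchy–Schwarz its spectrum has norm at most $(n+1)\gamma$, and so does the covariance matrix of any finite stretch.

Each entry of $\operatorname{av}(\xi_{k+j}\xi_k^\top)-\Gamma_j$ has the form in Lemma 3, with $\lambda\le(n+1)\gamma/N$ and $s\le(n+1)\gamma\sqrt{2/N}$. Each entry in column $l$ of $\operatorname{av}(\xi_k\psi_k^\top)$ is centered Gaussian with variance at most $(n+1)\gamma\operatorname{av}((\psi_k^{(l)})^2)/N$. Apply Lemma 3(a) to both signs of these entries, which makes at most $4p(n+1)(p+m)$ events.

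With probability at least $1-\delta/T$, every autocovariance entry then has error at most $\varepsilon\gamma/p$, and
$$|\operatorname{av}(\xi_{k+j}\xi_k^\top)-\Gamma_j|\le\varepsilon\gamma,\qquad\gamma\le2|\xi|_+^2,\qquad|\operatorname{av}(\xi_k\psi_k^\top)|\le\varepsilon|\psi|_+|\xi|_+.$$
The middle bound comes from the trace at lag zero and is used in the last one. Call this event $\mathcal E$.

If $\mathcal O_\nu$ is singular, then $\mu_1|a|\le|a^\top\hat M|\le\varepsilon|\psi|_+|\phi|_+|a|$, so (9) fails.

Otherwise, suppose that (9) holds. Then $\hat\Theta-\Theta=\operatorname{av}(\xi_k\psi_k^\top)\hat M^\dagger$ has norm at most $\varepsilon|\psi|_+|\xi|_+/\mu_1$. This gives $|\hat\xi-\xi|_+\le|\xi|_+/2$. Hence $|\xi|_+\le2|\hat\xi|_+$ and $|\hat\Theta-\Theta|\le r_1$. By Cauchy–Schwarz,
$$|\hat\Gamma_j-\Gamma_j|\le\varepsilon\gamma+|\hat\xi-\xi|_+(|\xi|_++|\hat\xi|_+)\le r_2.$$
Since $|\hat\alpha-\alpha|\le r_1$, we have $\sigma_{\min}(Z(\alpha))\ge\mu_2>0$, so the chart is admissible. The bound on $|\hat\theta-\theta^\circ|$ follows from
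$$Z(\alpha)(\beta^\circ-\hat\beta)=(\pi(\theta^\circ)-\hat\pi)+(\hat\pi-\pi(\alpha,\hat\beta)).\qquad∎$$

### C. Information Carried by the Lifted Residuals

Let $\mathbb H$ be the space of square-summable sequences $\Omega=(\Omega_j)_{j\in\mathbb Z}$ of real square matrices of size $p+m$, with $\Omega_{-j}=\Omega_j^\top$ and zero lower right $m\times m$ block. Its inner product is $\langle\Omega,\Omega'\rangle=\sum_j\operatorname{tr}(\Omega_j^\top\Omega_j')$. We identify $\Omega$ with the function $\sum_j\Omega_jz^{-j}$ on the unit circle. Put $\ell=\lceil\log^2T\rceil$, and let $\mathbb H_\ell$ consist of the sequences supported on $|j|\le\ell$.

Let $\xi_k(\theta)=y_k^+-\Theta(\theta)\phi_k$. For a block $\mathcal B$, let $\mathcal M_{\mathcal B}(\theta)\in\mathbb H_\ell$ have lag-$j$ coefficient
$$\frac1{\#\mathcal B}\sum_{k,l\in\mathcal B,\ k-l=j}\begin{bmatrix}\xi_k(\theta)\xi_l(\theta)^\top-\Gamma_j(\theta)&\xi_k(\theta)\eta_l^\top\\ \eta_k\xi_l(\theta)^\top&0\end{bmatrix}.\tag{10}$$
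This is a polynomial in $\theta$ of degree at most four. Define the operator $\mathcal V_\theta\Omega=2\bar S_\theta\Omega\bar S_\theta$, where $\bar S_\theta=\operatorname{diag}(S_\theta,I)$.

Under Assumption 2 and in an admissible chart, $\mathcal V=\mathcal V_{\theta^\circ}$ is bounded, self-adjoint and coercive on $\mathbb H$. Let $\bar{\mathcal M}(\theta)\in\mathbb H$ collect, at all lags, the stationary expectations of the summands in (10). Let $\mathcal G$ be its derivative at $\theta^\circ$.

**Lemma 5.** Let Assumption 2 hold.

(a) For $\sum_i\nu_i\le n$, the stationary matrix $M_\nu=\mathbb E\phi_k\psi_k^\top$ has full row rank if and only if $\mathcal O_\nu$ does.

(b) In an admissible chart, $K^\star(\theta)$ and $J^\star(\theta)$ are smooth near $\theta^\circ$, and $\nabla J^\star(\theta)=\nabla_\theta J(K,\theta)|_{K=K^\star(\theta)}$.

(c) In an admissible chart, $\mathcal I=\mathcal G^*\mathcal V^{-1}\mathcal G$ is positive definite and
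$$\sigma^2=\nabla J^\star(\theta^\circ)^\top\mathcal I^{-1}\nabla J^\star(\theta^\circ)>0.$$
Some path in the class has $\iota=1$ and $\dot J^\star=\sigma$.

*Proof.* (a) The vector $M_\nu a$ is the value of $\phi_k$ in the noise-free loop that is at rest at time $k-n$ and is driven by $\psi_k=a$. Since $D_0$ is invertible, this produces every input sequence $u_{[k-n,k+n]}$. By controllability it produces every pair $(x_k,u_{[k,k+n]})$. As $\mathcal Y_k$ equals $\mathcal O_\nu x_k$ plus input terms, the claim follows.

(b) Write the true covariance as $\Sigma(\theta^\circ)+\mathcal K(\Pi^\circ)$. For $\theta$ near $\theta^\circ$, consider the covariance $\Sigma(\theta)+\mathcal K_\theta(\Pi_\theta)$, with $\Pi_\theta$ chosen as follows. In class (U), take $\Pi_\theta=\Pi^\circ$. In class (K), we have $\Pi^\circ C^\top=0$, and we multiply $\Pi^\circ$ on both sides by the orthogonal projector onto $\ker C(\theta)$.

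This covariance is smooth in $\theta$, lies in $\Sigma_0+\mathbb L$, and is positive definite near $\theta^\circ$. In class (K), a smooth change of state basis restores the given $W$. Thus the parameters near $\theta^\circ$ are smoothly represented by plants in the class, with the same costs.

Adding $\mathcal K(\Pi_\theta)$ only shifts $\Pi$ in (3), so $K^\star$ and $J^\star$ are smooth. The gradient formula holds because $J(K^\star(\theta),\cdot)-J^\star(\cdot)$ is nonnegative and vanishes at $\theta$.

(c) If $\mathcal Gh=0$, the off-diagonal blocks give $\dot\Theta M_\nu=0$ along $h$. By (a), $\dot\Theta=0$, so $\dot\alpha=0$ and $\dot\xi_k=0$. The upper left blocks then give $\dot\Gamma_j=0$. Hence $Z(\alpha)\dot\beta=0$ and $h=0$. Therefore $\mathcal I\succ0$.

Every smooth path of plants induces a smooth path $\theta_\tau$, by (8) with exact moments. By the proof of (b), every velocity $h=\dot\theta$ occurs. We show that $\iota=h^\top\mathcal Ih$.

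Put
$$a_k(\tau)=(e_k(\tau),\eta_k),\qquad\bar\Lambda_\tau=\operatorname{diag}(\Lambda_\tau,I),\qquad\mathcal C_\tau=\operatorname{diag}\big(F_\tau[H_\tau^\top\ I]^\top,\,I\big).$$
The predictor equations exhibit $(u,y)$ as a trajectory of plant $\tau$ with noise $(H_\tau e_k(\tau),e_k(\tau))$. By (6), $(\xi(\theta_\tau),\eta)$ is therefore $a(\tau)$ filtered by $\mathcal C_\tau$. By (3) and Lemma 2(b), $\bar S_{\theta_\tau}=\mathcal C_\tau\bar\Lambda_\tau\mathcal C_\tau^*$. In particular, $\mathcal C_0$ is invertible on the circle. If $f_\tau$ is the spectrum of $a(\tau)$, then
$$\bar{\mathcal M}(\theta_\tau)=\mathcal C_\tau(f_\tau-\bar\Lambda_\tau)\mathcal C_\tau^*.$$
The middle factor vanishes at $\tau=0$, because $a=a(0)$ is white. Denote its derivative by $\Delta$. Then $\mathcal Gh=\mathcal C_0\Delta\mathcal C_0^*$, and Parseval's identity gives
$$h^\top\mathcal Ih=\tfrac12\sum_j|\bar\Lambda^{-1/2}\Delta_j\bar\Lambda^{-1/2}|^2.$$
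In innovation form the loop is a stable system driven by $a$. Hence $\dot e_k$ lies in the closed span of $\eta_k$ and $a_{k-1},a_{k-2},\dots$, and
$$\Delta_0=\begin{bmatrix}-\dot\Lambda&\mathbb E\dot e_k\eta_k^\top\\ \mathbb E\eta_k\dot e_k^\top&0\end{bmatrix},\qquad \Delta_j=\Delta_{-j}^\top=\begin{bmatrix}\mathbb E\dot e_ka_{k-j}^\top\\0\end{bmatrix}\quad(j\ge1).$$
Expanding $\dot e_k$ in this orthogonal family shows that $h^\top\mathcal Ih$ equals (5). Maximizing $h^\top\nabla J^\star$ subject to $h^\top\mathcal Ih\le1$ gives the formula for $\sigma$ and a maximizing path.

Finally, some direction in $b$ changes $\Sigma$ by $\operatorname{diag}(I,0)$ modulo the range of $\mathcal K$. By (b), (2) and $P_K\succeq Q_{\rm cl}$, the derivative of $J^\star$ in that direction is at least $\operatorname{tr}(C^\top QC)>0$. Hence $\sigma>0$. ∎

## IV. Data-Driven Optimal Control with Sharp Certificates

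### A. Controller and Cost Certificate

The design has four steps. If a quantity is undefined or a test fails, the certificate is $\infty$. From here on, $[f]_j$ means $[f]_j(\hat\theta,r)$, and $f^{(1)}$ is the first-order Taylor polynomial of $f$ at $\hat\theta$.

**Step 1 (pilot).** Use the block $\mathcal B_0$. Starting from $\nu=0$, increase one entry by one, $n$ times, each time maximizing $\sigma_{\min}(\hat M)$. Estimate $\alpha$ by (7). Then choose the $\Sigma_i$ one at a time, each time maximizing the smallest singular value of the columns of $Z$ selected so far, including those for $\bar B$. Let $\tilde\theta$ be the resulting estimate (8).

Solve the quadratic program
$$\min_{\Omega\in\mathbb H_\ell}\langle\Omega,\mathcal V_{\tilde\theta}\Omega\rangle\quad\text{subject to}\quad\nabla_\theta\langle\Omega,\mathcal M_{\mathcal B_0}(\theta)\rangle\big|_{\tilde\theta}=-\nabla_\theta J(K^\star(\tilde\theta),\theta)\big|_{\tilde\theta}.\tag{11}$$
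The chart and $\Omega$ are $\mathcal F$-measurable.

**Step 2 (controller).** On $\mathcal B_1$, compute $\hat\theta$ and $r$, and test (9). Set $\hat K=K^\star(\hat\theta)$ and $q(\theta)=\langle\Omega,\mathcal M_{\mathcal B_1}(\theta)\rangle$.

**Step 3 (margin).** Put $\hat\Gamma_{-j}=\hat\Gamma_j^\top$, and $\hat\Gamma_j=0$ for $|j|>n$. With block indices $k,l\in\mathcal B_1$ and superscripts denoting the blocks of $\Omega_j$, let
$$\mathsf W=\tfrac1N[\Omega^{11}_{k-l}],\qquad\mathsf b=\tfrac2N[\Omega^{12}_{k-l}]\,(\eta_l)_{l\in\mathcal B_1},\qquad\bar{\mathsf R}=[\hat\Gamma_{k-l}]+(2n+1)r_2I,$$
$$\bar s^2=2\operatorname{tr}\big((\mathsf W\bar{\mathsf R})^2\big)+\mathsf b^\top\bar{\mathsf R}\mathsf b,\qquad\bar\lambda=\|\mathsf W\|\,\|\bar{\mathsf R}\|.$$
With $\delta_1=\delta-\delta/T$, $x_1=\log(1/\delta_1)$ and $\kappa=3\bar\lambda\sqrt{2x_1}/(z_\delta\bar s)$, set
$$t=\bar s\,\min\big\{\sqrt{2x_1},\ \Phi^{-1}(1-\delta_1+\kappa)\big\}+2\bar\lambda x_1.\tag{12}$$

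**Step 4 (certificate).** For a controller $K$ that stabilizes the model $\hat\theta$, solve $Y=A_{\rm cl}(\hat\theta)^\top YA_{\rm cl}(\hat\theta)+I$ and test
$$[A_{\rm cl}^\top YA_{\rm cl}]_1\le\tfrac12.\tag{13}$$
Define the polynomials
$$\mathcal R=A_{\rm cl}^\top P_K^{(1)}A_{\rm cl}+Q_{\rm cl}-P_K^{(1)},\qquad \check J_K=\operatorname{tr}(P_K^{(1)}E_K\Sigma E_K^\top)+\operatorname{tr}(QV),$$
and the number $\varrho_K=2\operatorname{tr}(Y)\,[\mathcal R]_0\,[E_K\Sigma E_K^\top]_0$. Put
$$\bar J(K)=(\check J_K+q)(\hat\theta)+[\check J_K+q]_1+\varrho_K+t.\tag{14}$$
The design returns $\hat K$ and $\bar J=\bar J(\hat K)$.

All polynomials have bounded degree, and (11) has only linear equality constraints. The design therefore uses polynomially many arithmetic operations, singular value decompositions, and linear, Lyapunov and Riccati solves, all of size polynomial in $n,m,p,T$.

**Theorem 1.** Consider either class (U) or class (K).

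(i) Under Assumption 1, for every $T$ and every plant, the following holds with probability at least $1-\delta$. Every controller $K$ with $\bar J(K)<\infty$ makes the loop mean-square stable and satisfies $J(K)\le\bar J(K)$. In particular, the design is valid.

(ii) Under Assumption 2, $\bar J$ is finite with probability $1-O(1/T)$, and $J(\hat K)-J^\star=\tilde O(1/T)$. Moreover, for a constant $c$ independent of $T\ge3$,
$$\sup_{a\in\mathbb R}\Big|\mathbb P\Big(\bar J\le J^\star+\frac{a\sigma}{\sqrt T}\Big)-\Phi(a-z_\delta)\Big|\le\frac{c\log^cT}{T^{1/3}}.\tag{15}$$

*Proof of (i).* Condition on $\mathcal F$. If the chart is not admissible, all certificates are infinite on the event $\mathcal E$ of Lemma 4. Suppose that it is admissible and that Step 1 succeeds.

The stacked vector $\xi=(\xi_k)_{k\in\mathcal B_1}$ has law $\mathcal N(0,\mathsf R)$, where $\mathsf R=[\Gamma_{k-l}]$. Also,
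$$q(\theta^\circ)=\xi^\top\mathsf W\xi-\operatorname{tr}(\mathsf W\mathsf R)+\mathsf b^\top\xi.$$
Thus $\zeta=-q(\theta^\circ)$ has the form in Lemma 3, with
$$s^2=2\operatorname{tr}\big((\mathsf W\mathsf R)^2\big)+\mathsf b^\top\mathsf R\mathsf b,\qquad\lambda\le\|\mathsf W\|\,\|\mathsf R\|.$$
Let $t^\circ$ be the smallest number with $\mathbb P(\zeta>t^\circ\mid\mathcal F)\le\delta_1$.

We claim that (12) is at least $t^\circ$ for all fixed numbers $\bar s\ge s$ and $\bar\lambda\ge\lambda$. If the minimum in (12) is its first entry, this follows from Lemma 3(a). The second entry is at least $z_\delta$, so Lemma 3(a) also covers the case $s\sqrt{2x_1}\le z_\delta\bar s$. In the remaining case $3\lambda/s\le\kappa$, and Lemma 3(b) gives
$$\mathbb P(\zeta>t\mid\mathcal F)\le1-\Phi(t/s)+\kappa\le\delta_1.$$
This proves the claim. It is an inequality between numbers, so it also applies to the data-dependent $\bar s$ and $\bar\lambda$.

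Now work on $\mathcal E\cap\{\zeta\le t^\circ\}$, which has probability at least $1-\delta$, and suppose $\bar J(K)<\infty$. Lemma 4 gives $|\hat\theta-\theta^\circ|\le r$ and $0\preceq\mathsf R\preceq\bar{\mathsf R}$. Hence
$$\operatorname{tr}(\mathsf W\mathsf R\mathsf W\mathsf R)\le\operatorname{tr}(\mathsf W\mathsf R\mathsf W\bar{\mathsf R})\le\operatorname{tr}(\mathsf W\bar{\mathsf R}\mathsf W\bar{\mathsf R}).$$
So $\bar s\ge s$ and $\bar\lambda\ge\lambda$, and therefore $-q(\theta^\circ)\le t$.

At $\theta^\circ$, test (13) gives $Y-A_{\rm cl}^\top YA_{\rm cl}\succeq I/2$. Thus $A_{\rm cl}$ is Schur and $\sum_{j\ge0}|A_{\rm cl}^j|^2\le2\operatorname{tr}Y$. Since $P_K-P_K^{(1)}=\sum_{j\ge0}(A_{\rm cl}^j)^\top\mathcal RA_{\rm cl}^j$, we obtain
$$|J(K)-\check J_K(\theta^\circ)|\le\varrho_K.\tag{16}$$
Consequently $J(K)\le(\check J_K+q)(\theta^\circ)+t+\varrho_K\le\bar J(K)$.

*Proof of (ii).* The data form a Gaussian vector whose mean and covariance are bounded in norm, uniformly in $T$. A lagged sample covariance over a block of size $N'$ therefore satisfies Lemma 3, after centering, with $s=O(N'^{-1/2})$ and $\lambda=O(1/N')$. At lags $O(\ell)$, its mean is within $O(\ell/N')$ of the stationary value. By a union bound, all these sample covariances have error $\tilde O(T^{-1/3})$ on $\mathcal B_0$ and $\tilde O(T^{-1/2})$ on $\mathcal B_1$.

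*The chart and the estimates.* Suppose $\mathcal O_\nu$ has independent rows, fewer than $n$ in number. Then some $c_iA^{\nu_i}$ lies outside their span. Otherwise the span would be $A$-invariant and contain every $c_i$, contradicting observability.

By Lemma 5(a), each greedy step for $\nu$ thus has a candidate whose limiting smallest singular value is positive. By Lemma 2(a),(d), the same holds for the $\Sigma_i$. There are finitely many candidates, so the chosen chart is admissible with probability $1-O(1/T)$. For the same reason, the estimates below hold for all admissible charts simultaneously.

The estimate (8) is a smooth function of finitely many sample covariances near their limits, and equals $\theta^\circ$ at those limits. Hence $\tilde\theta-\theta^\circ=\tilde O(T^{-1/3})$, while $\hat\theta-\theta^\circ$, $r_2$ and $r$ are $\tilde O(T^{-1/2})$. Tests (9) and (13), for $K=\hat K$, pass with probability $1-O(1/T)$. The smooth function $\theta\mapsto J(K^\star(\theta),\theta^\circ)$ is minimized at $\theta^\circ$, so $J(\hat K)-J^\star=\tilde O(1/T)$.

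*The weight.* Let $\mathcal G_\ell$ be $\mathcal G$ followed by projection onto $\mathbb H_\ell$, and let $\mathcal V_\ell$ be the compression of $\mathcal V$ to $\mathbb H_\ell$. Put $\mathcal I_\ell=\mathcal G_\ell^*\mathcal V_\ell^{-1}\mathcal G_\ell$. Completing the square gives
$$h^\top(\mathcal I-\mathcal I_\ell)h=\min_{\Omega'\in\mathbb H_\ell}\big\langle\Omega'-\mathcal V^{-1}\mathcal Gh,\ \mathcal V(\Omega'-\mathcal V^{-1}\mathcal Gh)\big\rangle.$$
The function $\mathcal V^{-1}\mathcal Gh$ is rational with no poles on the unit circle, so its coefficients decay geometrically. Hence $\mathcal I_\ell=\mathcal I+O(1/T)$.

The data of (11) are within $\tilde O(T^{-1/3})$ of $\mathcal V_\ell$, $\mathcal G_\ell$ and $\nabla J^\star(\theta^\circ)$. The inverses of $\mathcal V_\ell$ and $\mathcal I_\ell$ are uniformly bounded for large $T$. The solution of (11) is therefore
$$\Omega=-\mathcal V_\ell^{-1}\mathcal G_\ell\mathcal I_\ell^{-1}\nabla J^\star(\theta^\circ)+\tilde O(T^{-1/3}).$$
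By Lemma 5(c),
$$\mathcal G^*\Omega=-\nabla J^\star(\theta^\circ)+\tilde O(T^{-1/3}),\qquad\langle\Omega,\mathcal V\Omega\rangle=\sigma^2+\tilde O(T^{-1/3}).\tag{17}$$

*Cancellation of the gradient.* The coefficients of $q$ are within $\tilde O(T^{-1/2})$ of those of $\langle\Omega,\bar{\mathcal M}(\cdot)\rangle$. By Lemma 5(b), $\nabla\check J_{\hat K}(\hat\theta)=\nabla J^\star(\hat\theta)$. So (17) gives $\nabla(\check J_{\hat K}+q)(\hat\theta)=\tilde O(T^{-1/3})$, and hence $[\check J_{\hat K}+q]_1=\tilde O(T^{-5/6})$.

The polynomial $\mathcal R$ has no constant or linear term at $\hat\theta$, so $\varrho_{\hat K}=\tilde O(1/T)$. By Lemma 4 and (16),
$$\bar J=J^\star+q(\theta^\circ)+t+\tilde O(T^{-5/6}).\tag{18}$$

*The variance.* The matrices in $s^2$ are block Toeplitz with bandwidth $O(\ell)$. Outside $O(\ell)$ boundary rows, their products agree with the Toeplitz matrices of the products of their symbols. Using the sample covariances of $\eta$ and $\max_{k<T}|\eta_k|=\tilde O(1)$, we get
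$$Ns^2=2\langle\Omega^{11},S\Omega^{11}S\rangle+4\langle\Omega^{12},S\Omega^{12}\rangle+\tilde O(T^{-1/2})=\langle\Omega,\mathcal V\Omega\rangle+\tilde O(T^{-1/2}).$$
The same expansion holds for $N\bar s^2$, because $\|\bar{\mathsf R}-\mathsf R\|=\tilde O(T^{-1/2})$ while $\|\mathsf W\|$ and $|\mathsf b|^2$ are $\tilde O(1/T)$.

Also $N/T=1-O(T^{-1/3})$, $\bar\lambda=\tilde O(1/T)$, $\kappa=\tilde O(T^{-1/2})$ and $z_\delta<\sqrt{2\log(1/\delta)}$. Thus $\sqrt T\,t=\sigma z_\delta+\tilde O(T^{-1/3})$. Lemma 3(a) gives $q(\theta^\circ)/s=\tilde O(1)$, so (18) becomes
$$\frac{\sqrt T(\bar J-J^\star)}\sigma=\frac{q(\theta^\circ)}s+z_\delta+\tilde O(T^{-1/3}).$$
By Lemma 3(b), the conditional distribution function of $q(\theta^\circ)/s$ is uniformly within $3\lambda/s=\tilde O(T^{-1/2})$ of $\Phi$. Since $\Phi$ is Lipschitz, (15) follows. ∎

**Remark 1.** Knowledge of the order cannot be dropped. Appending a decoupled state with eigenvalue $2$ leaves the data unchanged and makes every cost infinite. So a design that is valid for all plants with $n+1$ states returns a finite certificate with probability at most $\delta$ on any plant with $n$ states.

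### B. Optimality of the Certificate

The next result shows that the limit in (15) is the best possible for every margin $a\ge0$. Its proof follows the classical power-envelope argument [21, Chapter 15].

**Theorem 2.** Let Assumption 2 hold. For each $T$, let $(K_T',\bar J_T')$ be any design, possibly randomized, that is valid for all plants of the class in a fixed neighborhood of the true plant. The design may know the data-collection policy and the initial states. Then, for every $a\ge0$,
$$\limsup_{T\to\infty}\mathbb P\Big(\bar J_T'\le J^\star+\frac{a\sigma}{\sqrt T}\Big)\le\Phi(a-z_\delta).$$

*Proof.* Take the path of Lemma 5(c), with $\iota=1$ and $\dot J^\star=\sigma$. Up to terms independent of $\tau$, the log-likelihood is
$$\mathcal L_T(\tau)=-\tfrac12\sum_{k<T}\big[\log\det\Lambda_k(\tau)+\tilde e_k(\tau)^\top\Lambda_k(\tau)^{-1}\tilde e_k(\tau)\big].$$
Here $\tilde e_k$ and $\Lambda_k$ are the prediction error and its covariance in the time-varying Kalman filter started at $x_0$.

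The Riccati iteration converges to the stabilizing solution [17]. Its derivative there is the stable map $\Pi\mapsto(A-HC)\Pi(A-HC)^\top$. After finitely many steps the iteration is therefore a contraction in a suitable norm, uniformly for small $\tau$. Its first three $\tau$-derivatives obey linear recursions with the same transition maps, and so they also converge geometrically.

It follows that $\tilde e_k(\tau)$ and its first three derivatives are uniformly exponentially stable filters of the data. At $\tau=0$ they differ from their stationary versions by geometrically small amounts in every moment. In particular, the supremum of $|\mathcal L_T'''(\tau)|$ over small $\tau$ has expectation $O(T)$.

The stationary score increments are
$$-\dot e_k^\top\Lambda^{-1}e_k+\tfrac12\big(e_k^\top\Lambda^{-1}\dot\Lambda\Lambda^{-1}e_k-\operatorname{tr}(\Lambda^{-1}\dot\Lambda)\big).$$
They are stationary ergodic martingale differences with variance $\iota=1$, so their normalized sums converge in law to $\mathcal N(0,1)$ [22]. Since $\dot e_k$ and $\ddot e_k$ are independent of $e_k$, the second derivatives of the stationary summands have mean $-\iota$. Fix $a'>a$ and put $\tau_T=a'/\sqrt T$. Taylor's formula and the ergodic theorem give
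$$G_T=\mathcal L_T(\tau_T)-\mathcal L_T(0)\ \Rightarrow\ G\sim\mathcal N(-a'^2/2,\ a'^2).$$

Let $E_T$ be the event in the theorem. For large $T$, the optimal cost of plant $\tau_T$ exceeds $J^\star+a\sigma/\sqrt T$. On $E_T$ the certificate is then false for that plant, so $\mathbb P_{\tau_T}(E_T)\le\delta$. With $g=a'^2/2-a'z_\delta$,
$$\mathbb P_0(E_T)\le e^{-g}\delta+\mathbb E_0(1-e^{G_T-g})_+.$$
The integrand is bounded and continuous. Moreover, $\mathbb P(G<g)=\Phi(a'-z_\delta)$ and $\mathbb E[e^G\mathbf 1_{G<g}]=\delta$. The right side therefore tends to $\Phi(a'-z_\delta)$. Let $a'\downarrow a$. ∎

### C. Certifying the Distance to the Optimal Cost

Although the cost can only be certified to order $T^{-1/2}$, the excess cost can be certified much more accurately. Let hats denote values at $\hat\theta$, including the solutions of (3). Put $\hat A_c=\hat A-\hat B\hat L$ and $\hat A_o=\hat A-\hat H\hat C$, and solve
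$$Y_c=\hat A_c^\top Y_c\hat A_c+I,\qquad Y_o=\hat A_oY_o\hat A_o^\top+I.$$
With $\rho=r^2\log T$, define the following polynomials in $\theta$:
$$\underline X=X^{(1)}-\rho Y_c,\qquad\underline\Sigma=\Sigma+\mathcal K(\Pi^{(1)}-\rho Y_o),\qquad\underline J=\operatorname{tr}\big(\operatorname{diag}(\underline X,Q)\underline\Sigma\big),$$
$$U_c=\begin{bmatrix}I&0\\-L^{(1)}&I\end{bmatrix}\operatorname{diag}(\rho I,\hat\Psi)^{-1/2},\qquad U_o=\begin{bmatrix}I&0\\-H^{(1)\top}&I\end{bmatrix}\operatorname{diag}(\rho I,\hat\Lambda)^{-1/2}.$$
Test whether $\bar J<\infty$ and
$$[U_c^\top\mathcal Q(\underline X)U_c-I]_0\le1,\qquad[U_o^\top\underline\Sigma U_o-I]_0\le1.\tag{19}$$
If so, set $\bar\Delta=[\check J_{\hat K}-\underline J]_0+\varrho_{\hat K}$. Otherwise set $\bar\Delta=\infty$.

**Theorem 3.** Under Assumption 1, $J(\hat K)\le J^\star+\bar\Delta$ on the event $\mathcal E$ of Lemma 4. This bound and Theorem 1(i) therefore hold together with probability at least $1-\delta$. Under Assumption 2, $\bar\Delta=\tilde O(1/T)$.

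*Proof.* On $\mathcal E$, if $\bar\Delta<\infty$, then (19) gives $\mathcal Q(\underline X)\succeq0$ and $\underline\Sigma\succeq0$ at $\theta^\circ$. By Lemma 2(c), costs may be computed with noise covariance $\underline\Sigma$. For any stabilizing $K$, stationarity of $\mathbb Ex_k^\top\underline Xx_k$ in that loop gives
$$J(K)=\underline J(\theta^\circ)+\mathbb E\big[(x_k,u_k)^\top\mathcal Q(\underline X)(x_k,u_k)\big]\ge\underline J(\theta^\circ).$$
So $J^\star\ge\underline J(\theta^\circ)$, and (16) gives the first claim.

Now let Assumption 2 hold. The orders below refer to $[\cdot]_0$ and are uniform for $\hat\theta$ near $\theta^\circ$. By (3), congruence with the triangular factor of $U_c$ turns $\mathcal Q(X^{(1)})$ into $\operatorname{diag}(0,\Psi^{(1)})+O(r^2)$. The shift $-\rho Y_c$ adds $\rho I+O(\rho r)$ to the upper left block and $O(\rho)$ to the other blocks. After scaling,
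$$[U_c^\top\mathcal Q(\underline X)U_c-I]_0=O(1/\log T+\sqrt\rho).$$
The same computation applies to $U_o$ and $\underline\Sigma$. Hence (19) holds with probability $1-O(1/T)$.

By (4), the coefficients of $\underline J$ are within $O(\rho)$ of those of a polynomial that agrees with $J^\star(\cdot)$ to first order at $\hat\theta$. By Lemma 5(b), $\check J_{\hat K}$ also agrees with $J^\star(\cdot)$ to first order there. Thus $\bar\Delta=O(\rho+r^2)=\tilde O(1/T)$. ∎

## V. Comparison with Existing Certificates

**The certificate of [1].** Take the scalar plant with $A=B=C=W=V=Q=R=1$, $D=0$ and independent noises. Equations (3) give $X=\Pi=(1+\sqrt5)/2$, so $J^\star=2+\sqrt5$.

For any window length, the lifted state of [1] consists of past inputs and one past output. That output evolves as
$$y_{j+1}=y_j+u_j+(w_j+v_{j+1}-v_j),$$
so the lifted noise has variance $3$.

On its confidence event, the proof of [1, Theorem 2] gives $P\succeq(1+\mu)A_{\rm lift}^\top PA_{\rm lift}+ff^\top$. Here $P\succ0$ is its Bellman matrix, $\mu>0$ is its tuning parameter, $A_{\rm lift}$ is the true lifted closed-loop matrix, and $f$ is the unit vector of the output coordinate. Since $P\succeq ff^\top$ and $f^\top A_{\rm lift}f=1$, we get $f^\top Pf\ge2+\mu$. The certificate is therefore at least
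$$3(1+\mu^{-1})(2+\mu)\ge9+6\sqrt2>4J^\star$$
for every $T$, every prior and every $\mu$. The refined design of [1, Theorem 3] certifies through the same inequality and objective. In contrast, (14) converges to $J^\star$ under any experiment satisfying Assumption 2.

**Worst-case design over a confidence ellipsoid.** Let $n_\theta=np+(n+p)m+n_s$ be the number of parameters. Consider the asymptotically exact ellipsoid about an efficient estimate $\theta_e$,
$$T(\theta-\theta_e)^\top\mathcal I(\theta-\theta_e)\le\chi^2_{n_\theta,1-\delta}.$$
The worst-case cost of any controller over this set is at least the maximum of $J^\star$ over it, which is
$$J^\star(\theta_e)+\sigma\sqrt{\chi^2_{n_\theta,1-\delta}/T}+O_{\mathbb P}(1/T).$$
Theorem 1 replaces $\chi^2_{n_\theta,1-\delta}$ by $z_\delta^2$. For the dimensions of the reactor in [1], namely $n=4$ and $m=p=2$, class (U) has $n_\theta=31$. At $\delta=0.05$, the ellipsoidal design asymptotically needs at least $44.99/2.706\approx16.6$ times as many samples for the same median margin.

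## VI. Conclusion

For Gaussian plants of known order, one noisy input–output trajectory supports a stability and cost certificate that is valid at every data length without a prior. Under Assumption 2, the certificate attains the asymptotically optimal margin above the LQG cost, and the controller's excess cost is certified to order $1/T$ up to logarithms.

The optimality statements are asymptotic and hold for each fixed plant. We have not optimized the constants in the preliminary tests or evaluated the design numerically. On short records the tests may fail where a design with an accurate prior, such as [1], is feasible.
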